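\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bts}{\ensuremath{\mathtt{bts}}\xspace}
\newcommand{\gbts}{\ensuremath{\mathtt{gbts}}\xspace}
\newcommand{\fc}{\ensuremath{\mathtt{fc}}\xspace}
\newcommand{\adom}{\mathsf{adom}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\same}{\mathsf{Same}}
\newcommand{\db}{\mathcal{D}}
\newcommand{\rs}{\mathcal{R}}

\title{Two Rules Suffice:\\ Bounded Treewidth Does Not Imply Finite Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

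\maketitle

\begin{abstract}
A set of existential rules is \emph{finitely controllable} (\fc) if, over each database, the Boolean conjunctive queries true in all finite models are exactly those true in all models. Ostropolski-Nalewaja and Thomazo recently proved that a bounded treewidth set (\bts) need not be \fc, even if it is over a binary signature and lies in the subclasses \gbts and pieceful.

We give a simpler proof of this result, including both subclasses. Our ruleset has two rules and one binary predicate: every edge can be continued, and vertices with a common successor have the same predecessors. The witnessing database and query have two atoms each and use one further unary predicate. A shortest-walk argument refutes \fc, and a single invariant gives membership in all three classes.
\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this note is the gap between two properties of \emph{existential rules}: having tree-like universal models and being \emph{finitely controllable}.

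\paragraph{Existential Rules in the Finite.}
A database and a set of existential rules entail a query when the query is true in each of their models, including the infinite ones. If only finite models are admitted, more queries may be entailed. Rulesets for which this never happens to a Boolean conjunctive query are called finitely controllable (\fc).

\paragraph{Bounded Treewidth and Finite Controllability.}
\emph{Bounded treewidth sets} (\bts)~\cite{BLMS11} are rulesets that have a universal model of finite treewidth over each database. Among them are the \emph{greedy} rulesets (\gbts)~\cite{BMRT11}, and among those the \emph{pieceful} ones~\cite{BMT21}. Several syntactic subclasses of \bts are \fc, notably inclusion dependencies~\cite{Ros11}, guarded rules~\cite{BGO14} and frontier-guarded rules~\cite{BDFLP20}. Ostropolski-Nalewaja and Thomazo~\cite{OT26} showed that \fc fails already for a pieceful ruleset over a binary signature. Theirs is the only earlier proof we know of. It uses three rules: one builds an infinite $\E$-path, and two more initialise an auxiliary relation $\same$ and push it backwards along pairs of edges.

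\paragraph{Equality and Finite Controllability.}
Two older ideas lie behind our example. The first appears in the work of Casanova, Fagin and Papadimitriou on functional and inclusion dependencies~\cite{CFP84}. Suppose that every edge of a directed graph can be continued, and that the graph satisfies
\[
\E(x,y)\wedge\E(x',y)\to x=x'.
\]
If the graph is finite, then every vertex with a successor has a predecessor, whereas this fails in the one-way infinite path. The second idea is due to Beeri and Vardi~\cite{BV84}: a conclusion $x=x'$ can be traded for equality-free rules that substitute one of $x,x'$ for the other inside atoms.

\paragraph{Our Contribution.}
We observe that one such substitution rule already separates finite from unrestricted entailment, and that the resulting ruleset is pieceful. This gives a counterexample with two rules and no auxiliary relation, and it shortens both halves of the proof.
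\begin{itemize}
\item To refute \fc, the proof in~\cite{OT26} computes the chase stage by stage, maps it into a finite model, and iterates a propagation lemma for $\same$. We apply one rule, once, to a shortest walk that repeats a vertex.
\item To establish piecefulness, that proof maintains three invariants, two of them by simultaneous induction. We need one invariant. It also yields the treewidth bound directly, without the general inclusion of \gbts in \bts.
\end{itemize}
The separation of these classes from \fc is the result of~\cite{OT26}. From that paper we also take the plan of growing a path from a marked root, and the case distinction between nulls and constants in Section~\ref{sec:pieceful}. None of its lemmas is assumed.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Instances and queries.}
An \emph{instance} $I$ is a set of relational atoms whose arguments are \emph{constants} or \emph{nulls}; the set of these arguments is $\adom(I)$. Atoms without nulls are \emph{ground}, and finite sets of ground atoms are \emph{databases}. Homomorphisms preserve atoms and fix constants. By a \emph{query} we mean a Boolean conjunctive query, that is, the existential closure of a conjunction of atoms over variables. A signature is \emph{binary} when no arity in it exceeds two.

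\subsection{Existential Rules}

A \emph{rule} is the universal closure of an implication $B(\vec x,\vec y)\to\exists\vec z\,H(\vec y,\vec z)$, whose \emph{body} $B$ and \emph{head} $H$ are non-empty conjunctions of atoms over variables. The variables occurring in both form its \emph{frontier}. A \emph{ruleset} is a finite set of rules. The \emph{models} of a database $\db$ and a ruleset $\rs$ are the instances $I\supseteq\db$ in which all rules of $\rs$ are true. A model is \emph{universal} if it has a homomorphism to each model.

\paragraph{Derivations.}
A \emph{derivation} $\db=I_0\subseteq I_1\subseteq\cdots$ proceeds in finitely or infinitely many steps. Step $i\geq1$ chooses a rule of $\rs$ and a homomorphism $h_i$ from its body to $I_{i-1}$. It sets $I_i=I_{i-1}\cup H_i$, where $H_i$ is the head with $h_i$ applied to the frontier and with fresh nulls in place of the existential variables. A step is allowed even if the head is already satisfied. We write $F_i$ for the image of the frontier under $h_i$, and we put $H_0=\db$.

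A derivation is \emph{fair} if every choice of a rule and a homomorphism that becomes available is eventually made. Our proof uses one standard fact, the universality of the \emph{chase}: for all $\db$ and $\rs$ a fair derivation exists, and its union is a universal model of $\db$ and $\rs$~\cite{BV84,CGK13}.

\subsection{Treewidth and Classes of Rulesets}

Two distinct elements of $\adom(I)$ are \emph{adjacent} if they share an atom of $I$. The \emph{treewidth} of $I$ is that of the resulting graph. It is at most $k$ if the nodes of some tree can be labelled with \emph{bags} of at most $k+1$ elements, so that adjacent elements share a bag and the bags containing any given element form a non-empty subtree. Forests have treewidth at most one.

\begin{definition}\label{def:classes}
A ruleset $\rs$ is
\begin{itemize}
\item \bts if, for each database $\db$, some universal model of $\db$ and $\rs$ has finite treewidth;
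\item \gbts if each step $i$ of each derivation from any database $\db$ satisfies $F_i\subseteq\adom(\db)\cup\adom(H_j)$ for some $0\leq j<i$;
\item \emph{pieceful} if each such step satisfies $F_i\subseteq\adom(H_j)$ for some $0\leq j<i$.
\end{itemize}
\end{definition}

\begin{definition}\label{def:fc}
A ruleset $\rs$ is \fc if, for each database $\db$, any query true in all finite models of $\db$ and $\rs$ is true in all their models.
\end{definition}

\section{The Counterexample}\label{sec:counterexample}

\begin{theorem}\label{thm:main}
Some set of two rules over a single binary predicate is pieceful, \gbts and \bts, but not \fc.
\end{theorem}

From now on, $\rs$ denotes the ruleset
\begin{align}
\E(x,y)&\to\exists z\;\E(y,z), \tag{grow}\label{grow}\\
\E(w,x)\wedge\E(x,y)\wedge\E(x',y)&\to\E(w,x'). \tag{share}\label{share}
\end{align}
We read $\E(s,t)$ as an edge $s\to t$. Rule \eqref{share} then says that vertices with a common successor share their predecessors. It asks for nothing when $x=x'$, so it only matters where two different edges enter the same vertex. The database and the query use a unary marker $\A$:
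\[
\db_0=\{\A(a),\,\E(a,b)\},
\qquad
q=\exists x\,\exists y\;\big(\E(x,y)\wedge\A(y)\big).
\]

\begin{lemma}\label{lem:infinite}
The query $q$ is false in some model of $\db_0$ and $\rs$.
\end{lemma}

\begin{proof}
Take an infinite path $a\to b\to t_1\to t_2\to\cdots$ with only $a$ marked by $\A$. Rule \eqref{grow} holds, and so does \eqref{share}, because each match of its body has $x=x'$. No edge enters $a$, so $q$ is false.
\end{proof}

\paragraph{Finite Entailment.}
In a finite model, a long enough walk from $a$ runs into itself. Unless it does so at $a$, rule \eqref{share} provides a shortcut (Figure~\ref{fig:shortcut}).

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth, thick, every node/.style={inner sep=2pt}]
\begin{scope}
  \node (w)  at (0,1.1)   {$w$};
  \node (x)  at (1.6,1.1) {$x$};
  \node (xp) at (0,0)     {$x'$};
  \node (y)  at (1.6,0)   {$y$};
  \draw[->] (w) -- (x);
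  \draw[->] (x) -- (y);
  \draw[->] (xp) -- (y);
  \draw[->, dashed] (w) -- (xp);
\end{scope}
\begin{scope}[xshift=4cm]
  \node (a) at (0,0)     {$a$};
  \node (p) at (1.8,0)   {$m_{k-1}$};
  \node (k) at (4,0)     {$m_k=m_n$};
  \node (u) at (1.8,1.1) {$m_{n-2}$};
  \node (v) at (4,1.1)   {$m_{n-1}$};
  \draw[->, dotted] (a) -- (p);
  \draw[->] (p) -- (k);
  \draw[->, dotted, rounded corners=8pt]
       (k.east) -- (5.5,0) -- (5.5,1.9) -- (1.8,1.9) -- (u.north);
  \draw[->] (u) -- (v);
  \draw[->] (v) -- (k);
  \draw[->, dashed] (u) -- (p);
\end{scope}
\end{tikzpicture}
\caption{Rule (share), on the left, and its use in Lemma~\ref{lem:finite}, on the right. The solid edges force the dashed one. Dotted arrows stand for walks, and the vertices drawn need not be distinct.}
\label{fig:shortcut}
\end{figure}

\begin{lemma}\label{lem:finite}
The query $q$ is true in every finite model $M$ of $\db_0$ and $\rs$.
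\end{lemma}

\begin{proof}
By $\E(a,b)$ and \eqref{grow}, there are arbitrarily long walks from $a$ in $M$, so some of them repeat a vertex. Among those, take a shortest one,
\[
a=m_0\to m_1\to\cdots\to m_n.
\]
By minimality, $m_n=m_k$ for some $k<n$. Suppose that $k\geq1$. Then $n\geq 2$, and \eqref{share} applied to
\[
m_{n-2}\to m_{n-1}\to m_k\leftarrow m_{k-1}
\]
gives the edge $m_{n-2}\to m_{k-1}$. Since $k-1\leq n-2$, the shorter walk $m_0\to\cdots\to m_{n-2}\to m_{k-1}$ also repeats a vertex, a contradiction. Hence $k=0$, and the edge $m_{n-1}\to a$ witnesses $q$.
\end{proof}

The two lemmas together give the first half of the theorem.

\begin{corollary}\label{cor:notfc}
Finite controllability fails for $\rs$.
\end{corollary}

\section{Why \texorpdfstring{$\rs$}{R} Is Pieceful and Has Bounded Treewidth}\label{sec:pieceful}

Let $\db=I_0\subseteq I_1\subseteq\cdots$ be any derivation with $\rs$, from a database over any signature. Each null $u$ is created by a step that applies \eqref{grow} and produces one edge $t\to u$. Call it the \emph{birth edge} of $u$.

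\begin{lemma}\label{lem:birth}
For each $i$, every atom of $I_i$ is ground or a birth edge.
\end{lemma}

\begin{proof}
We use induction on $i$. The atoms of $I_0$ are ground, and \eqref{grow} adds only birth edges. Suppose that step $i$ applies \eqref{share} to the edges $w\to x\to y\leftarrow x'$ of $I_{i-1}$. By the induction hypothesis, an edge of $I_{i-1}$ that enters a null is the birth edge of that null, and one that enters a constant is ground.
\begin{itemize}
\item If $y$ is a null, then $x=x'$, so the produced edge $w\to x'$ is already in $I_{i-1}$.
\item If $y$ is a constant, then so are $x$ and $x'$, and hence so is $w$. The produced edge is ground.\qedhere
\end{itemize}
\end{proof}

\begin{proposition}\label{prop:classes}
The ruleset $\rs$ is pieceful, \gbts and \bts.
\end{proposition}

\begin{proof}
If step $i$ applies \eqref{grow}, then $F_i$ consists of one element of $\adom(I_{i-1})$, which occurs in some $H_j$ with $j<i$. If it applies \eqref{share}, then $F_i$ consists of the endpoints of the produced edge. By Lemma~\ref{lem:birth}, either this edge is ground, and $F_i\subseteq\adom(H_0)$, or it is the birth edge of a null created at a step $j<i$, and $F_i=\adom(H_j)$. So $\rs$ is pieceful, and in particular \gbts.

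For \bts, consider the union of a fair derivation from $\db$, which is a universal model. By Lemma~\ref{lem:birth}, each null is adjacent to at most one older null, so the nulls induce a forest. Take a tree decomposition of this forest with bags of size at most two, and add $\adom(\db)$ to every bag. This shows that the model has treewidth at most $|\adom(\db)|+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two rules of $\rs$ mention only $\E$. Apply Corollary~\ref{cor:notfc} and Proposition~\ref{prop:classes}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The failure of finite controllability for \bts, \gbts and pieceful rulesets can be traced to one pattern: two different edges entering the same vertex. Our derivations never produce this pattern at a null, while a finite model cannot avoid it if the root is to remain without a predecessor. Rule \eqref{share} acts only on that pattern, and moves it towards the root.

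Over binary signatures, and with one atom per head, two rules is the minimum. Indeed, a single such rule without existential variables has a finite universal model over each database, and is therefore \fc. A single such rule with an existential variable has at most one frontier variable. It is then frontier-guarded, meaning that some body atom contains its frontier, and all sets of frontier-guarded rules are \fc~\cite{BDFLP20}.

\section{AI Use Disclaimer}

An AI system produced the proof and the text of this note.

\end{document}
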